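# A Random Projection Filter Bank Is a Window of Length $n\pm\frac12\sqrt n\log n$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Random Projection Filter Bank (RPFB) summarizes a time series by $n$ autoregressive filters whose poles are drawn uniformly from the unit disc. It was proposed as an alternative to a fixed window of past values. We determine how many past values it is worth for linear one-step prediction. With probability tending to one, and on all time series simultaneously, the bank is as good as a window of length $n-(\frac12+\epsilon)\sqrt n\log n$ and no better than a window of length $n+(\frac12+\epsilon)\sqrt n\log n$, up to a factor $1+o(1)$ in squared error. The constant is sharp on both sides. With $\frac12-\epsilon$ in its place, each comparison fails on a periodic impulse train by a factor $\exp(n^{\epsilon+o(1)})$. We also find the equivalent windows of banks with a stability margin and of banks with real poles.

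## 1 Introduction

This paper asks how long a window must be to replace a random filter bank, and how long a window the bank can replace. Farahmand et al. [2017] introduced RPFB because a window discards the distant past, whereas an autoregressive filter retains it. They compared the two feature sets experimentally, and proved an error bound for RPFB when the optimal predictor is a rational filter with a stability margin. We compare the two feature sets directly, with no assumption on the data.

There are two standard ways to turn a filter bank into a window. The first truncates the impulse responses, as in improper learning of ARMA models [Anava et al., 2013]. For poles of modulus at most $1-1/L$, accuracy $\varepsilon$ over a horizon $T$ takes $O(L\log(T/\varepsilon))$ lags, with constants depending on the weights [Ran-Milo et al., 2026, Proposition 4]. For RPFB, $L$ is of order $n$. The second multiplies by the characteristic polynomial or a substitute for it [Hazan et al., 2018; Marsden and Hazan, 2026; Ran-Milo et al., 2026]. The characteristic polynomial needs only $n$ lags, but it can amplify errors exponentially. Results on memory capacity and copying suggest that $n$ states are worth about $n$ lags [Jaeger, 2002; Ballarin et al., 2024; François et al., 2025], but they concern recall tasks rather than prediction of arbitrary sequences.

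Our question leads to polynomials with prescribed zeros and small norm. For $n$ zeros prescribed on the unit circle, the construction of Halász [1983] gives a monic polynomial of degree $N$ and norm $1+o(1)$ when $N\gg n^2$. For well-separated zeros, $N\gg n$ suffices [Totik and Varjú, 2007; Andrievskii and Blatt, 2010; Totik, 2012]. We need random zeros that fill the disc, and a degree $N=(1+o(1))n$.

The main contribution is a sharp threshold in this regime (Theorem 8). In either direction, $(\frac12+o(1))\sqrt n\log n$ additional features are necessary and sufficient for an asymptotically lossless conversion. Below the threshold we find the exponent of the loss. The guarantees do not depend on the horizon, the size of the weights, or the data. To our knowledge, even the leading term $n$ of such a comparison is new.

The second contribution concerns other pole distributions used by Farahmand et al. (Section 5). A stability margin reduces the correction to order $\sqrt n$, with an explicit limit law. If instead a fraction $\nu$ of the poles is real, a window needs about $\frac\nu2n\log n$ lags to replace the bank.

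## 2 Predicting from a Bank or from a Window

Let $\mathbb T$ be the unit circle and $\sigma$ its uniform probability measure. Norms of functions refer to $\sigma$, and $|I|=\sigma(I)$ for an arc $I$. Let $\mathcal P_m$ be the set of polynomials of degree at most $m$ with constant term $1$.

We write $z$ for the delay operator. A time series is any nonzero $x\in\mathbb C^T$, extended by zero to $t\le0$. For a causal filter $F$, put
$$L(F;x)=\sum_{t=1}^T|(Fx)_t|^2 .$$
A linear prediction of $x_t$ from the previous $H$ values has residual $px$ with $p\in\mathcal P_H$. The least-squares loss of the window is therefore
$$L_H(x)=\min_{p\in\mathcal P_H}L(p;x).$$

A bank has distinct nonzero poles $Z_1,\dots,Z_n$ in the open unit disc. With weights $\alpha_j$, its residual filter is
$$1-z\sum_{j=1}^n\frac{\alpha_j}{1-Z_jz}=\frac{p(z)}{q(z)},\qquad q(z)=\prod_{j=1}^n(1-Z_jz).$$
By partial fractions, $p$ ranges over all of $\mathcal P_n$. Hence
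$$L_{\rm bank}(x)=\min_{p\in\mathcal P_n}L(p/q;x).$$
Both losses are positive, since the first nonzero entry of $x$ cannot be predicted.

**Definition 1.** The worst-case loss ratios are
$$U_H=\sup_{T,x}\frac{L_H(x)}{L_{\rm bank}(x)},\qquad V_H=\sup_{T,x}\frac{L_{\rm bank}(x)}{L_H(x)}.$$
For a fixed tolerance $c>1$, the *equivalent windows* are
$$H_+=\min\{H:U_H\le c\},\qquad H_-=\max\{H:V_H\le c\}.$$

Both ratios are at least $1$. The first is nonincreasing in $H$ and the second is nondecreasing. They are random only through the poles.

We draw a pole with uniform argument and independent modulus, where $\mathbb P(|Z|\le s)=s^\kappa$ for a fixed $\kappa>0$. In the *independent model*, all $n$ poles are independent. In the *paired model*, we draw $n/2$ independent poles and add their conjugates. A *block* is a single pole in the first model and a conjugate pair in the second. Set
$$s_n=\sqrt{\kappa n/2}.$$
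Algorithm 1 of Farahmand et al. is the independent model with $\kappa=2$, so that $s_n=\sqrt n$. The conjugate pairs in their ARMA experiment have $\kappa=1$. Constants $C$ may depend on $\kappa$.

*Remark 1.* On real data, a conjugate pair supplies two real features, and we keep both. Keeping only the output of the combined second-order filter, as in their Remark 1, gives a smaller class. Our upper bounds on $U_H$ also hold for that class, with $n$ counting poles.

## 3 Conversion Filters

To convert one predictor into another, we pass its residual through a filter of gain close to one. The next result also bounds the loss of any other conversion from below.

**Proposition 1.** *For every bank and every $m\ge0$,*
$$\min_{r\in\mathcal P_m}\|qr\|_2^2\le U_{n+m}\le\min_{r\in\mathcal P_m}\|qr\|_\infty^2 .$$
*If $m<n$, then also*
$$\min_{r\in\mathcal P_m}\|r/q\|_2^2\le V_{n-m}\le\min_{r\in\mathcal P_m}\|r/q\|_\infty^2 .$$
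*The lower bounds hold already for impulse trains of periods $n+m+1$ and $n-m$, respectively, as $T\to\infty$.*

*Proof.* By causality and Parseval's identity, $L(GF;x)\le\|G\|_\infty^2L(F;x)$. If $p\in\mathcal P_n$, then $(qr)(p/q)=pr\in\mathcal P_{n+m}$. If $p\in\mathcal P_{n-m}$, then $(r/q)p$ is a residual filter of the bank. This proves the upper bounds.

For the first lower bound, put $N=n+m+1$, and let $r$ attain $A=\min\|qr\|_2^2$. The normal equations say that $|q|^2r$ has Fourier coefficient $A$ at frequency $0$ and coefficient zero at frequencies $1,\dots,m$. Thus $|q|^2\bar r/A$ has constant term $1$, and its other frequencies lie in $[1,n]\cup[-n-m,-m-1]$. Modulo $N$, both ranges equal $[1,n]$. Hence some $p\in\mathcal P_n$ satisfies $p/q=\overline{qr}/A$ at all $N$th roots of unity.

Let $x_t=\mathbf 1\{t\equiv1\bmod N\}$. Since $\deg(qr)<N$, the loss of $p/q$ per period converges to
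$$\frac1N\sum_{\zeta^N=1}\left|\frac{p(\zeta)}{q(\zeta)}\right|^2=\frac{\|qr\|_2^2}{A^2}=\frac1A .$$
A window of length $N-1$ contains only zeros before each impulse, so it loses at least $1$ per period.

For the second lower bound, put $H=n-m$ and $x_t=\mathbf 1\{t\equiv1\bmod H\}$. The filter $1-z^H$ gives $L_H(x_{1:T})=1$ for every $T$. Let $v=\sup_TL_{\rm bank}(x_{1:T})\le V_H$.

The loss $L(p/q;x_{1:T})$ is the squared norm of the first $T$ Taylor coefficients of $p/((1-z^H)q)$. For $T>n$, the sets $\{p\in\mathcal P_n:L(p/q;x_{1:T})\le v\}$ are therefore nonempty, compact and decreasing. For $p$ in their intersection, this rational function has square-summable coefficients, so it has no pole on $\mathbb T$. Thus $p=(1-z^H)r$ with $r\in\mathcal P_m$ and $\|r/q\|_2^2\le v$. $\square$

*Remark 2.* All our upper bounds come from these supremum norms. One polynomial $r$ serves for all weights and all data. The bounds therefore also hold for the mean squared errors of every weakly stationary process.

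The norms in Proposition 1 are governed by one harmonic function. Define
$$\varphi(v)=2\operatorname{Re}\sum_{k\ge1}v^k=\frac{1-|v|^2}{|1-v|^2}-1,\qquad \Phi(w)=\sum_{j=1}^n\varphi(Z_j\bar w).$$
On $\mathbb T$, the function $n+\Phi$ is the group delay of the all-pass filter with poles $Z_j$. It is known to act as a frequency-dependent model order [Ninness et al., 1999]. For a window, the corresponding function is the constant $H$.

The following heuristic explains the threshold. If $\Phi$ exceeds $m$ by $h$ over an arc of length $\ell$, the logarithm of the loss ratio grows by about $h\ell^2$. Since $h$ is of order $\sqrt n$, the critical length is $\ell=n^{-1/4}$. The field $\Phi$ is logarithmically correlated, and its maximum at this resolution is about $2s_n\log(1/\ell)=\frac12s_n\log n$.

## 4 Theoretical Guarantees

Section 4.1 bounds the loss ratios for arbitrary poles. Section 4.2 estimates the resulting quantities for random poles. Section 4.3 combines the two.

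### 4.1 Guarantees for a Fixed Bank

#### 4.1.1 A Lower Bound

Our first inequality is in the spirit of Erdős and Turán [1950]: an excess of zeros in one region forces a large norm.

**Lemma 2.** *Let $|w|=1-\ell$ with $0<\ell<1$, and let $m\ge0$. Then*
$$\log(1+U_{n+m})\ge\frac{\ell^2}4\big(\Phi(w)-m\big),\qquad \log(1+V_{n-m})\ge\frac{\ell^2}4\big(-\Phi(w)-m\big),$$
*where the second inequality requires $m<n$.*

*Proof.* Let $F=rq^{\pm1}$, where $r=\prod_{i=1}^m(1-c_iz)$ minimizes $\|F\|_2$. Replacing a $c_i$ of modulus greater than one by $1/\bar c_i$ would reduce $|r|$ on $\mathbb T$. So all $|c_i|\le1$, and $\log|F|$ has mean zero. By Jensen's inequality,
$$\|\log|F|\|_1=\int\log^+|F|^2\,d\sigma\le\log(1+\|F\|_2^2).$$
Put $\pi_k=\pm\sum_jZ_j^k+\sum_ic_i^k$. The $k$th Fourier coefficient of $\log|F|$ is $-\pi_k/(2k)$, so $|\pi_k|\le2k\|\log|F|\|_1$. Since $\varphi\ge-1$,
$$\pm\Phi(w)-m\le\pm\Phi(w)+\sum_i\varphi(c_i\bar w)=2\operatorname{Re}\sum_k\pi_k\bar w^k\le\frac4{\ell^2}\|\log|F|\|_1 .$$
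Now apply Proposition 1. $\square$

#### 4.1.2 Poles Close to the Circle

For $|v|\le1$ and $0\le s<1$, we have $\frac{1-v}{1-sv}=\frac1{1+s}\big(1+\frac{s-v}{1-sv}\big)$. The last fraction has modulus at most one, so
$$|1-v|\le\frac2{1+s}|1-sv|\le e^{1-s}|1-sv|.\tag{1}$$

Fix $\delta\in(0,\frac12]$ and put $\rho=1-\delta$. Call a pole *slow* if $|Z_j|>\rho^2$, and let $K$ be the number of slow poles. Define
$$(a_j^+,a_j^-)=\begin{cases}(\rho Z_j/|Z_j|,\ 0)&\text{if $Z_j$ is slow},\\ (Z_j/\rho,\ Z_j/\rho)&\text{otherwise},\end{cases}\qquad \Psi_\pm(\omega)=\pm\sum_j\varphi(a_j^\pm\bar\omega).$$
Then $|a_j^\pm|\le\rho$, and $\Psi_\pm$ is a continuous function of mean zero on $\mathbb T$. For a bounded real function $f$ on $\mathbb T$, let
$$u_f(\zeta)=\int\log|1-\rho\omega\zeta|\,f(\omega)\,d\sigma(\omega),\qquad W_m(f)=\inf_{r\in\mathcal P_m}\max_{\mathbb T}\big(\log|r|+u_f\big).$$
Poisson's formula gives
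$$u_1=0,\qquad u_{\Psi_\pm}(\zeta)=\pm\sum_j\log|1-\rho a_j^\pm\zeta|.\tag{2}$$

**Lemma 3.** *We have $\log U_{n+m}\le4\delta K+2W_m(\Psi_+)$. If $m+K<n$, then $\log V_{n-m-K}\le2W_m(\Psi_-)$.*

*Proof.* Apply (1) to each slow pole, with $s=\rho^2/|Z_j|\ge1-2\delta$. By (2), this gives $\log|q|\le2\delta K+u_{\Psi_+}$ on $\mathbb T$. Next, let $q_0\in\mathcal P_K$ be the product of the slow factors of $q$. Then $\log|rq_0/q|=\log|r|+u_{\Psi_-}$, and $rq_0\in\mathcal P_{m+K}$ for $r\in\mathcal P_m$. Both claims follow from Proposition 1. $\square$

#### 4.1.3 Constructing the Conversion Filter

First suppose that the field stays below $m$. We use the classical discretization of a potential by centres of mass; see Totik [1994].

**Lemma 4.** *Let $\Psi$ be continuous with mean zero, and let $m$ be a positive integer. If $\Psi\le m-\lambda$ and $\lambda\delta\ge1$, then $W_m(\Psi)\le C/(\lambda\delta)$.*

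*Proof.* The density $g=m-\Psi$ has total mass $m$, and $u_g=-u_\Psi$. Divide $\mathbb T$ into $m$ arcs $I$ of $g$-mass one. Since $g\ge\lambda$, each has $|I|\le1/\lambda\le\delta$. Let $\theta_I$ be the mean angle on $I$ under $g\,d\sigma$, and take
$$r(z)=\prod_I(1-\rho e^{i\theta_I}z).$$
Fix $\zeta\in\mathbb T$ and put $h(\theta)=\log|1-\rho e^{i\theta}\zeta|$. Then $|h''(\theta)|\le|1-\rho e^{i\theta}\zeta|^{-2}$, and this bound varies by at most a constant factor on each $I$. Expand $h$ about $\theta_I$. The linear term integrates to zero, so
$$\big|\log|r(\zeta)|-u_g(\zeta)\big|\le C\sum_I|I|\int_I\frac{d\sigma(\omega)}{|1-\rho\omega\zeta|^2}\le\frac{C}{\lambda(1-\rho^2)}\le\frac C{\lambda\delta}.\qquad\square$$

To reach the sharp constant, we must allow narrow peaks above $m$. We flatten them using a Calderón–Zygmund decomposition. The cost is a sum of squared lengths of exceptional intervals, a type of quantity familiar from Beurling and Malliavin [1967].

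A dyadic arc of generation $j$ has length $2^{-j}$. Put $J=\lceil\log_2n\rceil$. For $f\ge0$ and $\tau>0$, call a dyadic arc of generation $0,\dots,J$ *heavy* if the average of $f$ on it exceeds $\tau$. Define
$$S(f,\tau)=\sum_{I\text{ heavy}}|I|^2 .$$

**Lemma 5.** *Let $\Psi$ be continuous with mean zero, let $m$ be a positive integer, and suppose $\lambda\delta\ge1$. Put $f=(\Psi-m+2\lambda)_+$ and $\tau=\lambda/(10J)$. If $S(f,\tau)<1$, then*
$$W_m(\Psi)\le\frac C{\lambda\delta}+2\tau\Big(S(f,\tau)+\frac1n\Big).$$

*Proof.* The assumption implies that $\mathbb T$ is not heavy. Partition $\mathbb T$ into the maximal heavy arcs and the remaining arcs of generation $J$. The parent of a maximal heavy arc is not heavy, so every arc $I$ of the partition satisfies $\int_If\,d\sigma\le2\tau|I|$.

Spread the mass on $I$ with a Poisson kernel of width $|I|$:
$$f_I(\omega)=\int_I\Big(1+\varphi\big((1-|I|)\omega'\bar\omega\big)\Big)f(\omega')\,d\sigma(\omega'),\qquad \tilde\Psi=\Psi-f+\sum_If_I .$$
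The function $\tilde\Psi$ is continuous and has mean zero.

A Poisson kernel of width $\ell$ has integral $1$ and total variation at most $4/\ell$. Its suprema over the dyadic arcs of length $\ell$ therefore sum to at most $5/\ell$. It follows that each generation contributes at most $10\tau$ to $\sum_If_I$. Hence
$$\tilde\Psi\le m-2\lambda+10J\tau=m-\lambda,$$
and Lemma 4 gives $W_m(\tilde\Psi)\le C/(\lambda\delta)$.

Finally, Poisson's formula and (1) give, for every $\zeta\in\mathbb T$,
$$u_\Psi(\zeta)-u_{\tilde\Psi}(\zeta)=\sum_I\int_I\log\frac{|1-\rho\omega\zeta|}{|1-(1-|I|)\rho\omega\zeta|}\,f(\omega)\,d\sigma(\omega)\le2\tau\sum_I|I|^2 .$$
The last sum is at most $S(f,\tau)+2^{-J}$. $\square$

### 4.2 Estimates for Random Poles

In both models, rotation invariance of each pole makes $\Phi$ and $\Psi_\pm$ centred. We have $\mathbb E|Z|^{2k}=\kappa/(2k+\kappa)$, and a pole is slow with probability $1-\rho^{2\kappa}=O(\delta)$. Direct integration gives, uniformly in $k$,
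$$\mathbb EK\le Cn\delta,\qquad \mathbb E|a^\pm|^{2k}=\rho^{2k}\Big(\frac\kappa{2k+\kappa}+O(\delta)\Big).\tag{3}$$
For any rotation-invariant $a$,
$$\mathbb E\,\varphi(a\bar w)\varphi(a\bar w')=2\operatorname{Re}\sum_{k\ge1}\mathbb E|a|^{2k}(w\bar w')^k .$$
Replacing $\kappa/(2k+\kappa)$ by $\kappa/(2k)$ changes this sum by $O(1)$. So does dropping the $O(\delta)$ term in (3). Summing over blocks yields
$$\begin{aligned}\operatorname{Cov}(\Phi(w),\Phi(w'))&=s_n^2\big(\Gamma(w,w')+O(1)\big),\\ \operatorname{Cov}(\Psi_\pm(\omega),\Psi_\pm(\omega'))&=s_n^2\big(\Gamma(\rho\omega,\rho\omega')+O(1)\big),\end{aligned}\tag{4}$$
where
$$\Gamma(w,w')=2\log\frac1{|1-w\bar w'|}+2\chi\log\frac1{|1-ww'|}.$$
Here $\chi=0$ in the independent model and $\chi=1$ in the paired model.

The next lemma controls the peaks at all scales at once.

**Lemma 6.** *Let $\delta=8/(s_n\log\log n)$, and let $Y$ be $\Psi_+/s_n$ or $\Psi_-/s_n$. For fixed $\gamma,\eta>0$,*
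$$\mathbb E\,S\big((Y-\gamma\log n)_+,\eta\big)\le n^{-\gamma+o(1)}.$$

*Proof.* Fix an integer $k\ge2$ and points $\omega_1,\dots,\omega_k\in\mathbb T$. The average $\frac1k\sum_iY(\omega_i)$ is a sum of independent centred variables $\xi$, one for each block. They satisfy
$$|\xi|\le b:=\frac4{\delta s_n}=\frac12\log\log n .$$

We first bound their third moments. For $a=a_j^\pm$, we have $1-|a|\ge\delta$, and $\mathbb P(1-|a|\le y)\le Cy$ for $y\ge\delta$. Also $\int|1-s\omega|^{-3}d\sigma\le(1-s)^{-2}$. Hence
$$\mathbb E|\varphi(a\bar\omega)|^3\le8\,\mathbb E(1-|a|)^{-2}\le C/\delta .$$
By convexity, $\sum\mathbb E|\xi|^3\le Cn/(\delta s_n^3)\le Cb$.

Now use $\mathbb Ee^\xi\le\exp\big(\frac12\mathbb E\xi^2+e^b\,\mathbb E|\xi|^3\big)$ and $be^b=o(\log n)$. Together with (4), these give, uniformly in the points,
$$\mathbb E\exp\Big(\frac1k\sum_iY(\omega_i)\Big)\le n^{o(1)}\prod_{i,l}Q(\omega_i,\omega_l)^{1/k^2},$$
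where
$$Q(\omega,\omega')=\frac4{|1-\rho^2\omega\bar\omega'|\,|1-\rho^2\omega\omega'|}\in[1,4\delta^{-2}].$$
The diagonal factors have product at most $n^{1/k+o(1)}$. Since $Q\ge1$, the arithmetic–geometric mean inequality bounds the remaining product by the average of $Q(\omega_i,\omega_l)$ over $i\ne l$. Averaging over $I^k$ gives
$$\mathbb E\Big(\frac1{|I|}\int_Ie^{Y/k}d\sigma\Big)^k\le\frac{n^{1/k+o(1)}}{|I|^2}\iint_{I\times I}Q\,d\sigma\,d\sigma .$$
Because $y_+\le ke^{y/k}$, Markov's inequality now yields
$$|I|^2\,\mathbb P(I\text{ is heavy})\le(k/\eta)^k\,n^{-\gamma+1/k+o(1)}\iint_{I\times I}Q\,d\sigma\,d\sigma .$$

The map $(\omega,\omega')\mapsto(\omega\bar\omega',\omega\omega')$ preserves uniform measure on $\mathbb T^2$. Thus $\iint_{\mathbb T^2}Q=O(\log^2n)$. Summing over the arcs of each of the $J+1$ generations bounds the expectation by $n^{-\gamma+1/k+o(1)}$. Since $k$ was arbitrary, the claim follows. $\square$

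For the converse, we need one high peak at a prescribed scale.

**Lemma 7.** *Fix $0<\beta<\frac12$ and $\epsilon>0$, and let $M=\lfloor n^\beta\rfloor$. With probability tending to one, for both signs,*
$$\max_{|w|=1-1/M}\pm\Phi(w)\ge(2\beta-\epsilon)s_n\log n .$$

*Proof.* Take $w_j=(1-1/M)e^{i(1+j/M)}$ for $j=1,\dots,M$. Then $|1-w_j\bar w_l|\asymp(1+|j-l|)/M$ and $|1-w_jw_l|\asymp1$. By (4), the vector $(\pm\Phi(w_j)/s_n)_j$ has covariance
$$2\log\frac M{1+|j-l|}+O(1).$$
By Lemma 11 in Appendix A, a centred Gaussian vector with this covariance has maximum $(2+o_P(1))\log M$.

The contribution of a block to $\Phi(w_j)$ is bounded by $4M$ and has variance of order $\log M$. Since $\beta<\frac12$, Lemma 12 shows that the distribution functions of the two maxima differ by $o(1)$. $\square$

### 4.3 The Equivalent Windows of RPFB

We can now state the main result.

**Theorem 8.** *Consider either the independent or the paired model. In (a) and (b), let $m=\lfloor\gamma s_n\log n\rfloor$ with $\gamma>0$ fixed.*

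*(a) If $\gamma>\frac12$, then $U_{n+m}\to1$ and $V_{n-m}\to1$ in probability.*

*(b) If $\gamma<\frac12$, then both $\log U_{n+m}$ and $\log V_{n-m}$ equal $n^{1/2-\gamma+o_P(1)}$.*

*(c) There are constants $C_0,C$ such that, for each integer $m$ with $C_0\sqrt n\log^{3/2}n\le m\le n/2$, with probability at least $1-1/n$,*
$$\max\{U_{n+m},V_{n-m}\}\le1+C(n/m^2)^{1/3}.$$

*In particular, for every tolerance $c>1$,*
$$H_\pm=n\pm\big(\tfrac12+o_P(1)\big)s_n\log n .$$

*Proof.* We begin with (a) and the upper bound in (b). Fix $0<\epsilon<\gamma/5$, take $\delta$ as in Lemma 6, and put
$$\lambda=\epsilon s_n\log n,\qquad m_0=m-\lceil\lambda\rceil .$$
Then $\lambda\delta\to\infty$. By (3), $\delta K=o_P(1)$, and $K\le\lambda$ with probability tending to one.

We apply Lemma 5 to $\Psi_\pm$ with degree $m_0$. For large $n$,
$$m_0-2\lambda\ge(\gamma-4\epsilon)s_n\log n,\qquad \epsilon s_n/20\le\tau\le\epsilon s_n .$$
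By Lemma 6 and Markov's inequality, $S(f,\tau)\le n^{-\gamma+5\epsilon}<1$ with probability tending to one. Lemmas 3 and 5, together with monotonicity in $H$, then give
$$\max\{\log U_{n+m},\log V_{n-m}\}\le o_P(1)+O\big(n^{1/2-\gamma+5\epsilon}\big).$$
Since $\epsilon$ can be arbitrarily small, both claims follow.

For the lower bound in (b), fix $\beta\in(\gamma/2,1/4)$. By Lemma 7, with probability tending to one, each sign has a point $w$ with $1-|w|\ge n^{-\beta}$ and $\pm\Phi(w)-m\ge s_n$. Lemma 2 bounds both $\log(1+U_{n+m})$ and $\log(1+V_{n-m})$ below by $s_nn^{-2\beta}/4$. Let $\beta\downarrow\gamma/2$.

For (c), take $\delta=(nm)^{-1/3}$. The contribution of a block to $\Psi_\pm$ is at most $4/\delta$ in modulus, and (4) bounds the total variance by $Cn\log n$. The fields have Lipschitz constant at most $2n/\delta^2\le2n^{7/3}$. Bernstein's inequality on a grid of $n^3$ points gives, with probability at least $1-1/(2n)$,
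$$\max_{\mathbb T}\Psi_\pm\le C\big(\sqrt n+\delta^{-1}\big)\log n\le m/4,$$
provided $C_0$ is large enough.

Since $n^{1/3}\le n\delta\le\sqrt n$, Chernoff's bound gives $K\le Cn\delta\le m/4$ with probability at least $1-1/(2n)$. Apply Lemmas 3 and 4 with degree $\lceil m/2\rceil$ and $\lambda=m/4$. Both logarithmic ratios are at most
$$C\big(n\delta^2+(m\delta)^{-1}\big)=2C(n/m^2)^{1/3},$$
which proves (c). The formula for $H_\pm$ follows from (a), (b) and monotonicity. $\square$

The bound on $V$ is an approximation guarantee for RPFB that needs no realizability, stability margin or stationarity. Every guarantee on the least-squares loss of a slightly shorter window transfers to the bank.

The bound on $U$ shows that the infinite impulse responses add little. A window that is longer by a vanishing fraction does as well on every sequence, including sequences chosen after the poles are revealed.

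The sequences that establish (b) are real, bounded and independent of the poles. For example, a bank from Algorithm 1 predicts the impulse train of period $n+\lfloor0.49\sqrt n\log n\rfloor$ with steady-state error $\exp(-n^{0.01+o_P(1)})$ per period. At period $n+\lfloor0.51\sqrt n\log n\rfloor$, it is asymptotically no better than predicting zero.

*Remark 3.* The theorem compares total squared losses under unconstrained linear readouts. It does not cover excess risks, norm constraints or nonlinear estimators. We do not claim that the exponent $1/3$ in (c) is optimal.

## 5 Other Pole Distributions

### 5.1 A Stability Margin

The error bound of Farahmand et al. uses poles drawn from a smaller disc. The group delay is then smooth, and its extremes give the equivalent windows.

**Theorem 9.** *Let the poles be independent and uniform in the disc of fixed radius $R<1$. For every $c>1$,*
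$$H_+=n+\max_{\mathbb T}\Phi+O_P(n^{1/3}),\qquad H_-=n+\min_{\mathbb T}\Phi+O_P(n^{1/3}).$$
*Consequently, $n^{-1/2}(H_+-n,\,H_--n)$ converges in law to $(\max_{\mathbb T}G,\min_{\mathbb T}G)$, where*
$$G(\omega)=2\operatorname{Re}\sum_{k\ge1}\frac{R^k}{\sqrt{k+1}}\,g_k\bar\omega^k$$
*and the $g_k$ are independent standard complex Gaussians.*

*Proof.* The power sums $\sum_jZ_j^k$ are centred and orthogonal, with variances $nR^{2k}/(k+1)$ and vanishing pseudo-covariances. The central limit theorem and the geometric decay show that $\Phi/\sqrt n$ converges in law to $G$ in $C(\mathbb T)$. The same decay bounds the gradient of $\Phi$ on $|w|\le R^{-1/2}$ by $O_P(\sqrt n)$. Almost surely, $\min G<0<\max G$.

Take $\delta=n^{-1/6}$. For large $n$, no pole is slow and $\Psi_\pm(\omega)=\pm\Phi(\omega/\rho)$. The maxima of $\pm\Phi$ on the circles of radii $\rho$, $1$ and $1/\rho$ differ by $O_P(n^{1/3})$.

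For $m=\lceil\max\Psi_\pm+n^{1/3}\rceil$, Lemmas 3 and 4 make the corresponding ratio $1+O(n^{-1/6})$. For
$$m=\Big\lfloor\max_{|w|=\rho}\pm\Phi(w)-4n^{1/3}\log(2+c)\Big\rfloor,$$
Lemma 2 makes it larger than $c$. Both values of $m$ lie in $[0,n)$ with probability tending to one. $\square$

### 5.2 Real Poles

The ARMA experiment of Farahmand et al. mixes conjugate pairs with real poles. This breaks rotation invariance and changes the answer at leading order.

**Theorem 10.** *Let $n_1$ poles be independent and uniform on $(-1,1)$, where $n_1/n\to\nu\in(0,1]$. Draw the others independently from the paired model. For every $c>1$,*
$$H_+=\Big(\frac\nu2+o_P(1)\Big)n\log n,\qquad H_-=\Big(1-\Big(2-\frac\pi2\Big)\nu+o_P(1)\Big)n .$$

*Proof.* Take $\delta=1/(\sqrt n\log n)$. The moduli of the real poles satisfy (3) with $\kappa=1$. Hence $\delta K=o_P(1)$ and $K=o_P(n)$. Summing the standard deviations of the Fourier coefficients gives
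$$\mathbb E\max_{\mathbb T}|\Psi_\pm-\mathbb E\Psi_\pm|\le C\sqrt n\sum_k\rho^k\big(k^{-1/2}+\delta^{1/2}\big)\le C\sqrt{n/\delta}=o(n).$$
The pairs contribute nothing to the means. For a real pole, symmetry gives $\mathbb E\varphi(a\bar\omega)=\mathbb E\varphi(a^2\bar\omega^2)$. By (3) and the inequality $\varphi(v)\ge-2|v|/(1+|v|)$,
$$\mathbb E\Psi_+\le n_1\Big(\log\frac1\delta+C\Big),\qquad \mathbb E\Psi_-\le n_1\Big(\int_0^1\frac{2x^2}{1+x^2}\,dx+o(1)\Big).$$
The integral equals $2-\pi/2$. Lemmas 3 and 4 with $\lambda=n^{3/4}$ now give the upper bound on $H_+$ and the lower bound on $H_-$.

For the converses, the same summation bounds the standard deviation of $\Phi(w)$ by $C\sqrt{n/(1-|w|)}$. Since $\mathbb E\Phi(w)=n_1\int_0^1\varphi(x^2\bar w^2)\,dx$, we obtain
$$\Phi(1-n^{-1/2})=\Big(\frac\nu2+o_P(1)\Big)n\log n,\qquad -\Phi\big(i(1-n^{-1/4})\big)=\Big(\Big(2-\frac\pi2\Big)\nu+o_P(1)\Big)n .$$
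If $m$ is below either value by a fixed proportion, Lemma 2 shows that the corresponding ratio diverges in probability. $\square$

Real poles thus trade memory at the frequencies $\pm\pi/2$ for a logarithmic gain near $0$ and $\pi$. This is consistent with the advantage that Farahmand et al. observed for a real moving-average zero close to the circle, although our asymptotic result does not cover their small banks.

## 6 Conclusion

For linear prediction, a bank of $n$ uniformly random filters lies between the windows of lengths $n\pm(\frac12+o(1))\sqrt n\log n$ on every time series, and neither constant can be improved. A positive fraction of real poles breaks this equivalence.

Two questions remain open. One is the second-order term of the threshold. The other is how the equivalent windows change when the readout weights are bounded or the features have finite precision.

## A Auxiliary Results

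We state the special cases of two published results used in Lemma 7.

**Lemma 11** (from Theorem 1.2 of Ding et al. 2017). *Let $(G_1,\dots,G_M)$ be centred Gaussian vectors with*
$$\Big|\operatorname{Cov}(G_j,G_l)-2\log\frac M{1+|j-l|}\Big|\le C$$
*for all $j,l,M$. Then $\max_jG_j-2\log M+\frac32\log\log M$ is tight as $M\to\infty$.*

**Lemma 12** (from Proposition 2.1 of Chernozhukov et al. 2017). *Let $X_1,\dots,X_N$ be i.i.d. centred vectors in $\mathbb R^M$, with $N\ge4$ and $M\ge3$. Suppose that their coordinates are bounded by $B$ and have variances in $[1,v]$. Let $G$ be a centred Gaussian vector with the same covariance. Then, for an absolute constant $C$,*
$$\sup_t\Big|\mathbb P\Big(\max_j\frac1{\sqrt N}\sum_iX_{ij}\le t\Big)-\mathbb P\Big(\max_jG_j\le t\Big)\Big|\le C\Big(\frac{B^2v^2\log^7(MN)}N\Big)^{1/6}.$$

## References

O. Anava, E. Hazan, S. Mannor, and O. Shamir. Online learning for time series prediction. *COLT*, 2013.

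V. Andrievskii and H.-P. Blatt. Polynomials with prescribed zeros on an analytic curve. *Acta Math. Hungar.*, 128, 2010.

G. Ballarin, L. Grigoryeva, and J.-P. Ortega. Memory of recurrent networks: Do we compute it right? *JMLR*, 25, 2024.

A. Beurling and P. Malliavin. On the closure of characters and the zeros of entire functions. *Acta Math.*, 118, 1967.

V. Chernozhukov, D. Chetverikov, and K. Kato. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, 45, 2017.

J. Ding, R. Roy, and O. Zeitouni. Convergence of the centered maximum of log-correlated Gaussian fields. *Ann. Probab.*, 45, 2017.

P. Erdős and P. Turán. On the distribution of roots of polynomials. *Ann. of Math.*, 51, 1950.

A.-m. Farahmand, S. Pourazarm, and D. Nikovski. Random projection filter bank for time series data. *NIPS*, 2017.

A. François, A. Orvieto, and F. Bach. An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287, 2025.

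G. Halász. On the first and second main theorem in Turán's theory of power sums. In *Studies in Pure Mathematics*. Birkhäuser, 1983.

E. Hazan, H. Lee, K. Singh, C. Zhang, and Y. Zhang. Spectral filtering for general linear dynamical systems. *NeurIPS*, 2018.

H. Jaeger. Short term memory in echo state networks. GMD Report 152, 2002.

A. Marsden and E. Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390, 2026.

B. Ninness, H. Hjalmarsson, and F. Gustafsson. The fundamental role of general orthonormal bases in system identification. *IEEE Trans. Automat. Control*, 44, 1999.

Y. Ran-Milo, A. Assos, and E. Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050, 2026.

V. Totik. *Weighted Approximation with Varying Weight*. Lecture Notes in Mathematics 1569. Springer, 1994.

V. Totik. Polynomials with zeros and small norm on curves. *Proc. Amer. Math. Soc.*, 140, 2012.

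V. Totik and P. Varjú. Polynomials with prescribed zeros and small norm. *Acta Sci. Math. (Szeged)*, 73, 2007.
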